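# A 3/2-power gap between multiple and single shooting αBB trees for control problems with a nonconvex stage

Claude

*Autonomous unpublished manuscript*

## Summary

We compare the αBB Branch&Bound trees of single and multiple shooting as the tolerance tends to zero. The problem and the grid are fixed, the dynamics are smooth, state bounds are redundant, active control bounds are strictly complementary, and only controls are branched on. Let $N$ be the node count of single shooting with eigenvalue-based relaxation factors, first-order accurate enclosures, and a monotonicity test at the control bounds. We prove that on every such problem with a nonconvex stage (Assumption 8), multiple shooting on boxes of bounded aspect ratio needs at least a constant times $N^{3/2}$ nodes, whichever valid factors it uses. A polynomial system with 2 states shows that the exponent is sharp. For this system, the gap persists for all stagewise convex relaxations and all box shapes. We also determine the worst-case trade-off between nodes and Hessian enclosures in single shooting αBB.

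**KEYWORDS**

Branch&Bound complexity, global optimization, multiple shooting, optimal control

## 1 | INTRODUCTION

We ask how many Branch&Bound nodes are needed to solve the following problem to a tolerance $\varepsilon\in(0,1]$.

**Definition 1.** (Control problem and shooting maps)

Consider

$$\min_{q\in Q}\ c^Tx(t_f)\quad\text{subject to}\quad \dot x(t)=f(t,x(t),q),\quad x(0)=s_0, \tag{1}$$

with controls scaled to $Q=[0,1]^n$. For a grid $0=t_0<\dots<t_m=t_f$, let $\Phi_i(q,s)$ be the state reached at $t_{i+1}$ from $x(t_i)=s$. Set $x_0(q)=s_0$, $x_{i+1}(q)=\Phi_i(q,x_i(q))$, and

$$J(q)=c^Tx_m(q),\qquad J^*=\min_QJ,\qquad g=J-J^*.$$

**Assumption 2.** (Regularity)

(a) There are compact boxes $X_0=\{s_0\},X_1,\dots,X_m$ with $\Phi_i(Q\times X_i)\subseteq X_{i+1}$, and $\Phi_i$ has Lipschitz continuous second derivatives near $Q\times X_i$.

(b) If $q^*$ is a global minimizer and $q_k^*\in\{0,1\}$, then $\partial_kJ(q^*)\ne0$.

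The αBB method [2] was first applied to problem (1) through single shooting [3, 4], which relaxes the composite function $J$. Diedam and Sager [1] instead relax each map $\Phi_i$ of the multiple shooting formulation [5]. They state a fourth-order estimate for the state bounds, and argue that the extra variables cause no extra nodes if one branches only on $q$. Under a hypothesis on the relaxed trajectories, they show that their bounds dominate those of single shooting [1, Theorem 16]. They also report that the relaxation factors $\alpha$ cost about 200 times as much as the NLP solutions, and they propose updating them infrequently.

We show how far these advantages can extend to small tolerances. The answer involves an integral $I(\varepsilon)$, which for interior minimizers is $\int(g+\varepsilon)^{-n/2}\,dq$.

- *Multiple shooting needs at least of order $I(\varepsilon)$ nodes* if a stage is nonconvex in the sense of Assumption 8 and the control boxes have bounded aspect ratio (Theorem 9). Better factors do not change this order.
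- *Single shooting needs at most of order $I(\varepsilon)^{2/3}$ nodes* if $\alpha$ comes from the smallest eigenvalue of a first-order accurate Hessian enclosure, and a monotonicity test handles the control bounds (Theorem 10). If only $O(K)$ enclosures are computed, then $O(K+I(\varepsilon)/\sqrt K)$ nodes suffice.

Both bounds are attained by one example (Theorem 16). The single shooting method in [1] uses Gershgorin's theorem instead of the smallest eigenvalue, and Section 5 shows that this difference matters.

Node counts are usually estimated from convergence orders, as in the analysis of the cluster problem [6, 7] and of full-space and reduced-space schemes [8]. Cubic underestimators were developed in [9, 10]. The work closest to our upper bound is that of Dym [11]. He notes that αBB terminates finitely at nondegenerate minimizers, and he obtains third-order quasi-bounds from the semidefiniteness of the Hessian at a minimizer. Lemma 11 uses the same idea. Integral descriptions of instance complexity come from Lipschitz optimization [12–14], where the exponent is $n$ rather than $n/2$.

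Orders 3 and 2 immediately give the worst-case upper bounds $\varepsilon^{-n/3}$ and $\varepsilon^{-n/2}$, but these do not compare two trees on the same problem. Our contribution is to prove the exponent $2/3$ on each instance, without logarithmic loss and however degenerate the Hessians at the minimizers are. The main tool is a packing inequality for Hessian determinants (Lemma 14). To our knowledge, this comparison and the trade-off for infrequent updates are new.

Section 2 fixes notation and Section 3 defines the relaxations. Section 4 proves the bounds, and Section 5 proves their sharpness. Section 6 discusses extensions and limits, and Section 7 concludes.

## 2 | PRELIMINARIES

Assumption 2 is in force throughout. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may depend on the problem, the grid, and the numbers $\Lambda$ and $R$ below. It never depends on $\varepsilon$, on a node, or on the threshold $\tau$. Norms are Euclidean or spectral.

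Let $F$ be a face of $Q$, possibly $Q$ itself. Its $d_F$ nonconstant coordinates are *free*, and the others are *active*. On $F$, the symbols $\nabla g$ and $\nabla^2g$ refer to the free coordinates.

Let $M_F$ be the set of global minimizers in the relative interior of $F$. We consider only faces with $M_F\neq\emptyset$. The free derivatives vanish at every limit point of $M_F$, so $M_F$ is compact by Assumption 2(b). We can therefore fix $r,\gamma>0$ such that the closed $r$-neighborhoods of the sets $M_F$ in $Q$ are disjoint and, in the neighborhood of $M_F$,

- the free coordinates of $F$ lie in $(0,1)$, and
- the inward derivative of $g$ in each active coordinate is at least $\gamma$.

If $q$ lies in this neighborhood and $q^F$ is its projection onto $F$, then

$$g(q)\ge g(q^F)+\gamma\|q-q^F\|. \tag{2}$$

Put $U_F=\{q\in F:\operatorname{dist}(q,M_F)\le r\}$. A gradient step with a small fixed step size leads from $U_F$ into $F$. Since $g\ge0$, this gives Glaeser's inequality $\|\nabla g\|^2\lesssim g$ on $U_F$ [15]. Hence

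$$g(q')\lesssim g(q)+\|q'-q\|^2\qquad(q\in U_F,\ q'\in F). \tag{3}$$

**Definition 3.** (Cluster integral)

We set

$$I(\varepsilon)=\sum_F\int_{U_F}\bigl(g(q)+\varepsilon\bigr)^{-d_F/2}\,dq,$$

where each integral is $d_F$-dimensional and a vertex contributes 1. Note that $I(\varepsilon)\gtrsim1$.

For a variable $z_v\in[\underline z_v,\overline z_v]$, we write $\psi_v(z)=(\overline z_v-z_v)(z_v-\underline z_v)\ge0$. The sign is opposite to that in [1]. Our upper bounds refer to the following search.

> **Algorithm 1:** Best-first Branch&Bound.
>
> 1. Start with the list $\{Q\}$. For each cube $B$ that enters the list, compute a bound $\mathrm{LB}(B)\le\min_BJ$ and a point $q_B\in B$.
> 2. Select a cube $B$ with the smallest bound. Stop if some point computed so far has objective value at most $\mathrm{LB}(B)+\varepsilon$.
> 3. Replace $B$ by the cubes obtained by halving all its edges, and go to Step 2.

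The list always contains a cube with a global minimizer. A branched node therefore has $\mathrm{LB}(B)\le J^*$, and it also has $J(q_B)>\mathrm{LB}(B)+\varepsilon$. Thus every branched node satisfies

$$\max\{g(q_B),\varepsilon\}\le J(q_B)-\mathrm{LB}(B). \tag{4}$$

## 3 | CONVEX RELAXATIONS

### 3.1 | Single shooting

**Assumption 4.** (First-order enclosures)

There is a constant $\Lambda$ such that an *evaluation* on a cube $B$ of side $w$ returns

- intervals of width at most $\Lambda w$ that contain the partial derivatives of $J$ on $B$, and
- a symmetric matrix $H$ and a number $\beta\le\Lambda w$ with $\|\nabla^2J-H\|\le\beta$ on $B$.

This is the usual accuracy of interval extensions, provided that integration errors are kept of order $w$. The next algorithm combines a standard eigenvalue bound [2] and the monotonicity test [16] with a rule for ending the updates of $\alpha$.

> **Algorithm 2:** Single shooting bound on a cube $B$ of side $w$, with threshold $\tau\ge0$.
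>
> 1. If $B$ has a frozen ancestor, take $\alpha$ from it and go to Step 4.
> 2. Evaluate on $B$. Fix $q_k=0$ if $B$ touches this bound and the enclosure of $\partial_kJ$ is positive. Fix $q_k=1$ if $B$ touches this bound and the enclosure is negative. Replace $B$ by the resulting face, and restrict $H$ to the remaining coordinates.
> 3. Set
> $$\alpha=\tfrac12\max\{0,\beta-\lambda_{\min}(H)\},\qquad P_B=H+(2\alpha+w)\,\mathrm{Id},\qquad D_B=\det P_B.$$
> If $D_B\le\tau$, mark $B$ as *frozen*.
> 4. Minimize the convex function $J-\alpha\sum_k\psi_k$ over $B$. Return its minimum $\mathrm{LB}(B)$ and a minimizer $q_B$.

If $B$ is a point, we take $\alpha=0$ and $D_B=1$. Step 2 preserves all minimizers of $J$ on $B$, and its fixing of coordinates can be omitted if all global minimizers are interior. Since $P_B\succeq w\,\mathrm{Id}$, no node is frozen when $\tau=0$. By (4), a branched node satisfies

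$$\max\{g(q_B),\varepsilon\}\le n\alpha w^2/4. \tag{5}$$

### 3.2 | Multiple shooting

**Definition 5.** (Stagewise relaxations)

A *stagewise relaxation* on a box $B\subseteq Q$ consists of boxes $S_i\subseteq X_i$ with

$$S_0=\{s_0\},\qquad\Phi_i(B\times S_i)\subseteq S_{i+1}, \tag{6}$$

and convex sets $C_i$ that contain the graph of $\Phi_i$ over $B\times S_i$. Its bound is

$$\mathrm{LB}(B)=\inf\{c^Ts_m:\ q\in B,\ s_i\in S_i,\ (q,s_i,s_{i+1})\in C_i\text{ for all }i\}.$$

It is of *αBB type* if $C_i$ is given by $z=(q,s_i)\in B\times S_i$ and, for each component $j$,

$$\Phi_{ij}(z)-\sum_v\alpha^{\rm cv}_{ijv}\psi_v(z)\ \le\ s_{i+1,j}\ \le\ \Phi_{ij}(z)+\sum_v\alpha^{\rm cc}_{ijv}\psi_v(z). \tag{7}$$

The factors may be any nonnegative numbers that make the left side convex and the right side concave on $B\times S_i$.

Condition (6) allows exact range computation on each stage, as well as intersection with the parent's boxes.

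**Definition 6.** (Certificates)

An *$\varepsilon$-certificate* is a finite family of boxes that covers all sets $U_F$, each box having a stagewise relaxation with $\mathrm{LB}(B)\ge J^*-\varepsilon$. It has *aspect ratio at most $R$* if, for each box meeting $U_F$, the edge lengths in the free coordinates of $F$ differ by a factor of at most $R$.

The leaves of any completed multiple shooting tree that partitions $Q$ form a certificate. Longest-edge bisection gives $R=2$.

**Remark 7.** (The fourth-order estimate)

Besides inherited and propagated bounds, Algorithm 3 of [1] uses a third update. It intersects the state boxes with the values of the estimators at one local solution. We exclude this update because, as printed, it can remove the global minimizer.

To see this, minimize $x_2(1)=-q^2$ subject to $\dot x_1=q$, $\dot x_2=-3x_1^2$, $x(0)=0$, and $q\in[-1,2]$. At the local solution $q=-1$, the update fixes the first state at time $t_1$ to $-t_1$. This excludes $q=2$.

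The estimate $\|\overline s_i-\underline s_i\|^2=O(w^4)$ of [1, Theorem 13] rests on that update. Valid state boxes have width $\gtrsim w$ on cubes near any point where $\partial x_i/\partial q\ne0$.

## 4 | THEORETICAL RESULTS

We first isolate the condition under which relaxing the stages separately has a cost. It is discussed at the end of this section.

Let $q^*\in M_F$ and $z_i(q)=(q,x_i(q))$. Define the adjoints by $\lambda_m=c$ and $\lambda_i=\partial_s\Phi_i(z_i(q^*))^T\lambda_{i+1}$. Call a component $v$ of $z_i$ *live* if $\partial z_{iv}/\partial q_k(q^*)\ne0$ for some free coordinate $k$.

**Assumption 8.** (A nonconvex stage)

For every global minimizer $q^*$ that is not a vertex of $Q$, there are $i$ and $j$ such that $\nabla\Phi_{ij}\ne0$ and $\lambda_{i+1,j}\nabla^2\Phi_{ij}$ has a negative eigenvalue. Both derivatives are taken at $z_i(q^*)$ with respect to the live components.

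**Theorem 9.** (Lower bound for multiple shooting)

(a) Under Assumption 8, every $\varepsilon$-certificate of αBB type with aspect ratio at most $R$ has $\gtrsim I(\varepsilon)$ boxes.

(b) Suppose instead that for every global minimizer $q^*$ and every free coordinate $k$, there are $i$ and $v$ with

$$\frac{\partial z_{iv}}{\partial q_k}(q^*)\ne0,\qquad\lambda_{i+1}^T\,\partial_v^2\Phi_i(z_i(q^*))<0. \tag{8}$$

Then every $\varepsilon$-certificate has $\gtrsim I(\varepsilon)$ boxes, for arbitrary stagewise relaxations and box shapes.

**Proof.** It suffices to show that each box $B$ of the certificate satisfies

$$\int_{B\cap U_F}(g+\varepsilon)^{-d/2}\,dq\lesssim1 \tag{9}$$

for every face with $d=d_F\ge1$. We begin with 2 observations.

First, let $V_{i+1}(q,s)$ be the objective value obtained by integrating exactly from $s$ at time $t_{i+1}$. Its $s$-gradient at $z_{i+1}(q^*)$ is $\lambda_{i+1}$. Suppose that $q\in B$, $s\in S_{i+1}$, and $(z_i(q),s)\in C_i$. By (6), the trajectory that is exact except for a jump to $s$ at $t_{i+1}$ is feasible for the relaxation. Therefore

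$$J^*-\varepsilon\le V_{i+1}(q,s). \tag{10}$$

Second, let $\varphi$ be a $C^1$ function with $\partial_u\varphi(p^*)\neq0$, and let $p$ be close to $p^*$. Suppose that a box $Z$ contains $p-ae_u$ and $p+be_u$, where $a,b\in[0,1]$. Then every interval containing $\varphi(Z)$ extends by $\gtrsim a$ on one side of $\varphi(p)$ and by $\gtrsim b$ on the other. This *margin property* follows by moving $p_u$ through a small fixed fraction of $a$ and of $b$.

(a) Let $w$ be the longest free edge of $B$. We show that

$$\sigma:=\sqrt{g(q)+\varepsilon}\gtrsim w\qquad(q\in B\cap U_F),$$

which implies (9). On $U_F$, the function $g$ is bounded away from zero outside any neighborhood of $M_F$. By compactness, we may therefore assume that $q$ is close to a fixed $q^*\in M_F$. We may also assume $\sigma\le\theta_0w$, where $\theta_0\le1/(2R)$ is a small constant.

Move each free coordinate of $q$ by at most $\sigma$, so that it has distance at least $\sigma$ from both ends of its interval. Its distance from one end is then at least $w/(2R)$. The new point $q'\in B\cap F$ is still close to $q^*$, and $g(q')\lesssim\sigma^2$ by (3).

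Take $i,j$ from Assumption 8. Since $z_i(B)\subseteq B\times S_i$, the margin property applies to each live component of $z_i(q')$. That component has distance $\gtrsim\sigma$ from both ends of its interval and $\gtrsim w$ from one. Hence $\psi_v(z_i(q'))\gtrsim\sigma w$ for all live $v$. Applied to $\Phi_{ij}$, the margin property then shows that the $j$th interval of $S_{i+1}$ extends by $\gtrsim\sigma$ on both sides of $x_{i+1,j}(q')$.

Suppose that $\lambda_{i+1,j}>0$; the other sign is symmetric. Convexity of the left side of (7) at $z_i(q')$ forces $\alpha^{\rm cv}_{ijv}\gtrsim1$ for some live $v$. For a small constant $\theta>0$, the point

$$s=x_{i+1}(q')-\theta\sigma w\,e_j$$

is therefore admissible in (10). The mean value theorem gives

$$J^*-\varepsilon\le J(q')-\tfrac12\lambda_{i+1,j}\,\theta\sigma w.$$

Thus $\sigma w\lesssim g(q')+\varepsilon\lesssim\sigma^2$, as required.

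(b) Fix $q^*\in M_F$, a free coordinate $k$, and $i,v$ as in (8). Let $q\in B\cap F$ be close to $q^*$, and suppose that $q_k$ has distances $a,b>0$ from the ends of its interval. By the margin property, $B\times S_i$ contains $z_i(q)-a'e_v$ and $z_i(q)+b'e_v$. Here $a',b'$ equal $\theta a,\theta b$ in some order, and $\theta$ is a small constant.

Write $z_i(q)$ as a convex combination of these 2 points, and let $s$ be the same combination of their images under $\Phi_i$. Since $C_i$ and $S_{i+1}$ are convex, $s$ is admissible in (10). The error formula for linear interpolation gives

$$s-x_{i+1}(q)=\tfrac12\theta^2ab\,\Bigl(\partial_v^2\Phi_i(z_i(q^*))+O(\theta+\|q-q^*\|)\Bigr).$$

Now (8) and (10) imply $g(q)+\varepsilon\gtrsim ab=\psi_k(q)$. This inequality is trivial if $ab=0$. By compactness, it holds on all of $B\cap U_F$ and for all free $k$. Taking the geometric mean gives

$$(g+\varepsilon)^{-d/2}\lesssim\prod_{k\text{ free}}\psi_k^{-1/2}.$$

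The integral of $\psi_k^{-1/2}$ over its interval is $\pi$, so (9) follows. □

The order $I(\varepsilon)$ is attained even if the factors are computed only at the root, unless all minimizers are vertices; see Lemma 17 in the Appendix. In the setting of Theorem 9(a), updating them can thus save at most a constant factor. Single shooting behaves differently.

**Theorem 10.** (Upper bound for single shooting)

Under Assumption 4, there is $\tau_0>0$ such that Algorithms 1 and 2 satisfy the following for all $\varepsilon\in(0,1]$.

(a) For $\tau=0$, the number of nodes is $\lesssim I(\varepsilon)^{2/3}$.

(b) For $0<\tau\le\tau_0$, the number of evaluations is $\lesssim1/\tau$, and the number of nodes is $\lesssim1/\tau+\sqrt\tau\,I(\varepsilon)$.

The proof sorts the nodes by the determinant $D_B$. Nodes with a small determinant contribute much to $I(\varepsilon)$, and nodes with a large determinant are rare.

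Call a branched node *small* if its side is less than $w_0$, a constant chosen small enough for the arguments below. Only $O(1)$ nodes have side at least $w_0$. We set $\tau_0=w_0^n/2$, so that none of these is frozen.

**Lemma 11.** (Structure of small nodes)

A small evaluated node $B$ of side $w$ is a $d_F$-dimensional dyadic cube in a face $F$ with $d_F\ge1$, and it lies within distance $r/2$ of $M_F$. Moreover,

$$\alpha\lesssim w,\qquad w\le\lambda_{\min}(P_B)\lesssim w,\qquad\|\nabla^2g(y)-P_B\|\lesssim w+\operatorname{dist}(y,B)\quad(y\in F). \tag{11}$$

**Proof.** Assumption 4 gives $\alpha\lesssim1$, so $g(q_B)\lesssim w^2$ by (5). For small $w_0$, the cube therefore lies within distance $r/2$ of some $M_F$.

If $B$ missed the bound of an active coordinate of $F$, its distance from $F$ would be at least $w$. Then (2) would give $g(q_B)\ge\gamma w$, which is impossible for small $w$. So $B$ touches each such bound. Since $\Lambda w<\gamma$, the coordinate has been fixed at $B$ or earlier. The free coordinates of $F$ lie in $(0,1)$ and have not been fixed. Finally, (5) implies $\alpha>0$, so $d_F\ge1$.

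As $\alpha>0$, we have $\lambda_{\min}(H)=\beta-2\alpha$. Hence some unit vector $e$ parallel to $F$ satisfies $e^T\nabla^2g(q_B)e\le2\beta-2\alpha$. For $t=\sqrt n\,w$, both points $q_B\pm te$ lie in $F$. Taylor's theorem and (5) give

$$0\le g(q_B+te)+g(q_B-te)\le\bigl(\tfrac12\alpha+2\beta-2\alpha\bigr)nw^2+O(w^3).$$

Thus $\alpha\lesssim w$. The second claim in (11) follows from $\lambda_{\min}(P_B)=\beta+w$. The third follows from $\|P_B-H\|\lesssim w$, Assumption 4, and the Lipschitz continuity of $\nabla^2g$. □

From now on we fix a face $F$, put $d=d_F$, and consider the small nodes near $M_F$. Distinct nodes of equal side are distinct dyadic cubes of $F$.

**Lemma 12.** (Comparison of determinants)

Let $A$ and $A'$ be small evaluated nodes with sides $w\ge w'$ and $\operatorname{dist}(A,A')\lesssim w$. Then $D_{A'}\lesssim(w'/w)D_A$.

**Proof.** Applying (11) to both nodes at a point of $A'$ gives $\|P_A-P_{A'}\|\lesssim w$. All eigenvalues of $P_A$ are at least $w$. By Weyl's inequality, each eigenvalue of $P_{A'}$ is therefore at most a constant times the corresponding eigenvalue of $P_A$. For the smallest one, we have the better estimate

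$$\lambda_{\min}(P_{A'})\lesssim w'\le(w'/w)\,\lambda_{\min}(P_A).$$

Multiplying the eigenvalues proves the claim. □

Let $B$ be any small node, of side $w$. Its factor $\alpha$ was computed at a small evaluated node $A\supseteq B$ of side $\rho\ge w$, possibly $B$ itself. We put $P_B=P_A$, $D_B=D_A$, and $\eta_B=\rho w^2$. By (5) and (11), $g(q_B)+\varepsilon\lesssim\eta_B$.

Let $y_B$ minimize $g(y)+\rho\|y-q_B\|^2$ over $F$. Comparison with $y=q_B$ gives the first 2 estimates in

$$\|y_B-q_B\|\lesssim w,\qquad g(y_B)+\varepsilon\lesssim\eta_B,\qquad\|\nabla g(y_B)\|\lesssim\rho w. \tag{12}$$

For small $w_0$, the point $y_B$ lies in the relative interior of $F$. Hence $\nabla g(y_B)=-2\rho(y_B-q_B)$, which gives the third.

**Lemma 13.** (Small determinants enlarge the integral)

The sum of $D_B^{-1/2}$ over all small nodes is $\lesssim I(\varepsilon)$.

**Proof.** Consider the ellipsoid

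$$E_B=\{y_B+z:\ z^TP_Bz\le\eta_B\}.$$

Since $P_B\succeq\rho\,\mathrm{Id}$, its points satisfy $\|z\|\le w$. For small $w_0$, it is therefore contained in $U_F$. On $E_B$, we have $\|\nabla^2g-P_B\|\lesssim\rho$ by (11). Taylor's theorem and (12) give $g+\varepsilon\lesssim\eta_B$ on $E_B$.

The volume of $E_B$ is a constant times $\eta_B^{d/2}D_B^{-1/2}$. Hence

$$\sum_BD_B^{-1/2}\asymp\int_{U_F}\ \sum_{B:\,y\in E_B}\eta_B^{-d/2}\,dy. \tag{13}$$

Fix $y$. A node of side $w$ in the inner sum lies within distance $O(w)$ of $y$, so there are $O(1)$ such nodes for each dyadic $w$. All of them satisfy $\eta_B\gtrsim g(y)+\varepsilon$.

Split these nodes into groups. One group contains the evaluated nodes, for which $\eta_B=w^3$. Each other group contains the proper descendants of one frozen node, for which $\eta_B=\rho w^2$ with $\rho$ fixed. Summing a geometric series, each group contributes $\lesssim(g(y)+\varepsilon)^{-d/2}$.

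It remains to bound the number of groups. A frozen node of side $\rho$ that gives rise to a group lies within distance $O(\rho)$ of $y$. Let $A$ and $A'$ be 2 such nodes, with sides $\rho>\rho'$. The parent $A''$ of $A'$ is small, evaluated, and not frozen, and its side is $2\rho'\le\rho$. Lemma 12 gives

$$\tau<D_{A''}\lesssim(\rho'/\rho)D_A\le(\rho'/\rho)\tau.$$

All these frozen nodes thus have comparable sides, and there are $O(1)$ of them. The claim follows from (13). □

The next lemma is in the spirit of Yomdin's bounds on near-critical points [17]. Its disjointness argument resembles the one for normal neighborhoods of sets of positive reach [18].

**Lemma 14.** (Large determinants are rare)

For every $\Delta>0$, the number of small evaluated nodes with $D_B>\Delta$ is $\lesssim1/\Delta$.

**Proof.** By summing over $\Delta,2\Delta,4\Delta,\dots$, it suffices to count the nodes with $\Delta<D_B\le2\Delta$. Say that 2 of them, with sides $w$ and $w'$, *conflict* if $\|y_B-y_{B'}\|<\max\{w,w'\}$. By (12) and Lemma 12, conflicting nodes have comparable sides. Each node therefore conflicts with $O(1)$ others. A greedy selection yields a conflict-free family that contains a fixed fraction of the nodes.

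Let $B\neq B'$ belong to this family, and put $z=y_{B'}-y_B$. For evaluated nodes we have $\rho=w$, so (12) bounds both gradients by $O(\|z\|^2)$. Expanding $\nabla g$ along the segment gives

$$\|\nabla^2g(y_B)z\|\lesssim\|\nabla g(y_B)\|+\|\nabla g(y_{B'})\|+\|z\|^2\lesssim\|z\|^2.$$

By (11) and symmetry, there is a constant $C_0$ with

$$\|P_Bz\|\le C_0\|z\|^2,\qquad\|P_{B'}z\|\le C_0\|z\|^2.$$

We claim that the ellipsoids

$$T_B=\{y_B+P_Bu:\ \|u\|\le1/(3C_0)\}$$

of the family are pairwise disjoint. Indeed, $y_B+P_Bu=y_{B'}+P_{B'}u'$ would imply

$$\|z\|^2=(P_Bz)^Tu-(P_{B'}z)^Tu'\le\tfrac23\|z\|^2,$$

although $z\neq0$. These ellipsoids lie in a fixed bounded part of the affine hull of $F$, and each has volume $\gtrsim\Delta$. So the family has $\lesssim1/\Delta$ members. □

**Proof of Theorem 10.** A branched node has at most $2^n$ children, so it suffices to count the small nodes. Let $\Delta>0$ and $\Delta\ge\tau$.

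Descendants of frozen nodes have $D_B\le\tau$. All small nodes with $D_B>\Delta$ are therefore evaluated, and their number is $\lesssim1/\Delta$ by Lemma 14. By Lemma 13, the number with $D_B\le\Delta$ is $\lesssim\sqrt\Delta\,I(\varepsilon)$. The tree thus has

$$\lesssim1+1/\Delta+\sqrt\Delta\,I(\varepsilon)$$

nodes. Choose $\Delta=I(\varepsilon)^{-2/3}$ for (a) and $\Delta=\tau$ for (b).

Every evaluated node other than the root has a parent that is evaluated and not frozen. By Lemma 14, there are $\lesssim1/\tau$ such parents. □

**Corollary 15.** (The 3/2-power gap)

Let Assumptions 2, 4, and 8 hold. Let $N_{\rm ss}(\varepsilon)$ be the node count of Algorithms 1 and 2 with $\tau=0$. Let $N_{\rm ms}(\varepsilon)$ be the smallest size of an $\varepsilon$-certificate of αBB type with aspect ratio at most $R$. Then

$$N_{\rm ms}(\varepsilon)\gtrsim N_{\rm ss}(\varepsilon)^{3/2}\qquad\text{for all }\varepsilon\in(0,1].$$

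If the hypothesis of Theorem 9(b) replaces Assumption 8, the same holds for arbitrary certificates.

**Proof.** Combine Theorems 9 and 10(a). □

Table 1 lists some cases. In its first row, (11) rules out small nodes altogether, which recovers the finite termination noted in [11].

**TABLE 1** Bounds for interior minimizers under the assumptions of Corollary 15

| Global minimizers | $I(\varepsilon)$, lower bound on $N_{\rm ms}$ | Upper bound on $N_{\rm ss}$ |
|---|---|---|
| Finitely many, positive definite Hessians | $\log(2/\varepsilon)$ | $1$ |
| One, with $g\asymp\lVert q-q^*\rVert^4$ | $\varepsilon^{-n/4}$ | $\varepsilon^{-n/6}$ |
| A smooth manifold of dimension $e\ge1$, quadratic growth | $\varepsilon^{-e/2}$ | $\varepsilon^{-e/3}$ |

We return to Assumption 8. Some condition of this kind is necessary, since stagewise relaxations can be exact for convex problems. Optimality makes the Hessian of the composite function $J$ positive semidefinite on the free coordinates. It does not do so for the adjoint-weighted Hessian of each stage. That stronger requirement resembles Mangasarian's sufficient condition [19].

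A bilinear term already violates it. In the benchmark problem (39) of [1], with shooting nodes on a control grid of step $h$, the second component of $\Phi_i$ is

$$-hs_3q_{i+1}-\tfrac12h^2q_{i+1}^2+\text{affine terms}.$$

Its Hessian is indefinite. Assumption 8 therefore holds at an interior minimizer as soon as $q^*_{i+1}\ne0$ and $\lambda_{i+1,2}\ne0$ for one $i\ge1$.

## 5 | AN EXTREMAL EXAMPLE

Let $n\ge2$ and $\ell(q)=q_1+\dots+q_n$. For convenience, we rescale the control box to $[-2,2]^n$ and consider

$$\min_q\ x_2(1)\quad\text{subject to}\quad\dot x_1=\ell(q),\quad\dot x_2=(\|q\|^2-1)^2+\ell(q)^2-3x_1^2,\quad x(0)=0. \tag{14}$$

Here $x_1(t)=t\,\ell(q)$, so $J(q)=(\|q\|^2-1)^2$. The minimizers form the unit sphere, and $I(\varepsilon)\asymp\varepsilon^{-(n-1)/2}$. Interval evaluation of the polynomial derivatives of $J$ satisfies Assumption 4.

**Theorem 16.** (Sharpness)

The following statements hold for problem (14).

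(a) For each fixed grid with $m\ge2$, every $\varepsilon$-certificate has $\gtrsim\varepsilon^{-(n-1)/2}$ boxes.

(b) Let $A_1,\dots,A_K$ be boxes with vectors $\alpha^l\ge0$ such that $\nabla^2J+2\operatorname{diag}(\alpha^l)\succeq0$ on $A_l$. Suppose that $N$ boxes cover the unit sphere. Suppose also that each of them lies in some $A_l$ and satisfies $J-\sum_k\alpha_k^l\psi_k\ge-\varepsilon$ throughout, with its own functions $\psi_k$. Then

$$N\sqrt K\gtrsim\varepsilon^{-(n-1)/2}.$$

(c) Every single shooting αBB tree has $\gtrsim\varepsilon^{-(n-1)/3}$ leaves, for any valid diagonal factors and any box shapes.

**Proof.** (a) Take the last stage, and let $v$ be its first state variable. Then $\partial z_{m-1,v}/\partial q_k=t_{m-1}>0$ for all $k$, and $\lambda_m^T\partial_v^2\Phi_{m-1}=-6(1-t_{m-1})<0$. Theorem 9(b) applies.

(b) Let $\Gamma$ be the part of the sphere on which all $q_k\ge1/(2\sqrt n)$. Projection along any coordinate axis is injective on $\Gamma$ and changes area by a bounded factor.

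If $A_l$ meets $\Gamma$, let $p$ be the lower corner of the smallest box containing $A_l\cap\Gamma$, and let $a_l$ be its longest edge. Then $p\in A_l$. Choose $q\in A_l\cap\Gamma$ that exceeds $p$ by $a_l$ in one coordinate. This gives

$$1-\|p\|^2=\sum_k(q_k-p_k)(q_k+p_k)\ge a_l/\sqrt n.$$

We have $\nabla^2J(p)=8pp^T-4(1-\|p\|^2)\,\mathrm{Id}$. Each 2-dimensional coordinate plane contains a unit vector orthogonal to $p$. Testing semidefiniteness with this vector shows that one of any 2 entries of $\alpha^l$ is at least $2a_l/\sqrt n$. Hence $n-1$ entries are this large.

Let $B$ be a covering box that uses $\alpha^l$. On $B\cap\Gamma$ we have $J=0$, and so $\psi_k\lesssim\varepsilon/a_l$ for these $n-1$ coordinates. Each of them is thus within distance $O(\sqrt{\varepsilon/a_l})$ of an end of its interval. Projecting along the remaining axis gives, for $a_l>0$,

$$\operatorname{area}(B\cap\Gamma)\lesssim(\varepsilon/a_l)^{(n-1)/2}. \tag{15}$$

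We also have $\operatorname{area}(A_l\cap\Gamma)\lesssim a_l^{n-1}$. For a small constant $\theta$, the boxes $A_l$ with $a_l^{n-1}\le\theta/K$ therefore cover at most half of $\Gamma$. By (15), every box needed for the rest covers an area $\lesssim\varepsilon^{(n-1)/2}\sqrt K$. This proves (b).

(c) Apply (b) with the leaves as the boxes $A_l$, so that $K=N$. □

Together with Theorem 10 and Lemma 17, this gives

$$N_{\rm ss}\asymp\varepsilon^{-(n-1)/3},\qquad N_{\rm ms}\asymp\varepsilon^{-(n-1)/2}.$$

The exponent in Corollary 15 cannot be increased. Part (b) shows that no update strategy improves the order in Theorem 10(b) in the range $I(\varepsilon)^{-2/3}\le\tau\le\tau_0$.

The example also shows why the eigenvalue rule is needed. At the point with all coordinates $1/\sqrt n$, every entry of $\nabla^2J$ is $8/n$. For $n\ge3$, the Gershgorin factors of [1, Equation (10)] are therefore $\gtrsim1$ on all boxes that meet a small cap around this point. By the argument for (15), a leaf covers an area $\lesssim\varepsilon^{(n-1)/2}$ of this cap. Single shooting with Gershgorin factors thus needs $\gtrsim I(\varepsilon)$ nodes as well.

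## 6 | EXTENSIONS

The proofs have 3 further consequences.

- *Cost of updates.* Suppose that an evaluation costs $\mu\ge1$ times as much as solving a relaxation. For $\tau=(\mu/I(\varepsilon))^{2/3}\le\tau_0$, Theorem 10(b) gives a total cost $\lesssim\mu^{1/3}I(\varepsilon)^{2/3}$. On problem (14), this order is optimal by Theorem 16(b), whereas updating at every node costs $\asymp\mu I(\varepsilon)^{2/3}$. This choice of $\tau$ requires an estimate of $I(\varepsilon)$.
- *Varying grids.* Diedam and Sager suggest changing the grid within the tree. Since (9) concerns one box at a time, Theorem 9 remains valid if each box chooses from a fixed finite family of grids that satisfy its hypothesis.
- *Switching methods.* Theorem 10(a) remains valid with any lower bounds on cubes above a fixed size. One can therefore use multiple shooting near the root and remove the shooting nodes further down.

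The results have the following limits. The constants depend on the problem, and $\Lambda$ can grow exponentially with the horizon. This growth is what multiple shooting is designed to avoid, so our bounds do not conflict with the gains measured in [1] at $\varepsilon=10^{-3}$. The lower bounds do not cover branching on states, relaxations that couple several stages, or additional domain reduction tests. Active path constraints are not treated.

## 7 | SUMMARY

For regular problems with a nonconvex stage, αBB multiple shooting on control boxes of bounded aspect ratio needs at least of order $I(\varepsilon)$ nodes. Single shooting with eigenvalue-based factors and first-order enclosures needs at most of order $I(\varepsilon)^{2/3}$. The reason is that $J$ is almost convex in the free controls near its minimizers, while the individual stages need not be. A determinant threshold for freezing $\alpha$ interpolates between the 2 orders, and problem (14) shows that these exponents are best possible.

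## APPENDIX

The following lemma adapts the volume argument of [13] to second-order bounds.

**Lemma 17.** (Matching upper bound for multiple shooting)

Run Algorithm 1 with stagewise relaxations of αBB type, and let $q_B$ be the control part of a relaxed minimizer. Suppose that the factors are uniformly bounded and that the state boxes have width $O(w)$ on cubes of side $w$. Then the tree has $O(I(\varepsilon)+\log(1/\varepsilon))$ nodes. The logarithm can be omitted if some global minimizer is not a vertex.

**Proof.** By (7), feasible points of the relaxation satisfy $\|s_{i+1}-\Phi_i(q,s_i)\|\lesssim w^2$. Induction on $i$ gives $\|s_m-x_m(q)\|\lesssim w^2$. By (4), a branched cube therefore has $g(q_B)+\varepsilon\lesssim w^2$.

For small $w$, the point $q_B$ is close to some $M_F$. By (2), its projection $p$ onto $F$ satisfies $\|p-q_B\|\lesssim w^2$ and $g(p)\lesssim w^2$. The ball of radius $w$ around $p$ in $F$ lies in $U_F$, and on it $g+\varepsilon\le Cw^2$ by (3). For fixed $w$, these balls have bounded overlap. The number of such cubes is thus

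$$\lesssim w^{-d_F}\operatorname{vol}\{q\in U_F:\ g(q)+\varepsilon\le Cw^2\}.$$

If $d_F\ge1$, the sum over dyadic $w$ is $\lesssim\int_{U_F}(g+\varepsilon)^{-d_F/2}dq$. A vertex contributes $O(1)$ cubes for each dyadic $w\gtrsim\sqrt\varepsilon$.

Finally, if $q^*\in M_F$ with $d_F\ge1$, then $g(q)\lesssim\|q-q^*\|^2$ on $F$. This gives $I(\varepsilon)\gtrsim\log(1/\varepsilon)$. □
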